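# Exact limits of linear sketching for nonuniform gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear sketches are attractive for distributed training because they can be added without being decompressed. However, the accuracy of the best linear sketch for a given nonuniform gradient distribution has remained unknown. In this paper we determine it, over all matrices and all decoders, for two standard models. For $N$ independent coordinates with a power-law tail of index $\alpha\in(0,2)$, the best sketch with $m$ buckets has asymptotically the same error as Top-$k$ sparsification with $k=(1/\alpha-1/2)\,m/\ln(N/m)$. The constant is sharp, and Gaussian matrices attain it. The proof rests on a new entropy inequality for sums of weakly dependent vectors. For unit exponential coordinates, which arise when Laplace gradients are clustered by sign, every sketch has error at least $(N-m)^2/N$. A hashing scheme attains this value whenever $N-m$ divides $N$, while Gaussian matrices are strictly worse, even with time sharing.

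**Keywords** distributed training, gradient compression, sketch, compressed sensing, lower bound

## 1 Introduction

In data-parallel training, workers exchange a gradient at every step, and this traffic can dominate the running time. One remedy is to multiply each gradient by a shared matrix with few rows. The resulting sketches can be summed in the network and decoded once, as in Sketched-SGD [1] and FetchSGD [2].

Ge et al. [3] emphasize that gradients are highly nonuniform: a few coordinates are large and most are small. They argue that plain sketches approximate only the largest coordinates. Their method, cluster-aware sketch quantization (CASQ), therefore clusters the coordinates, transmits the cluster labels, and hashes each cluster separately. Their argument concerns particular sketches, and it leaves a basic question open. *Given the gradient distribution, how small can the error of a linear sketch be, and which sketch is best?*

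In compressed sensing, this optimum is called the sample distortion function [4]; see also [5]. It is elementary for Gaussian coordinates. For other distributions, precise formulas describe specific random ensembles [6]. To our knowledge, no matching lower bound over all matrices was known for either distribution studied here. The difficulty is that a sparse or structured matrix can make the interference from small coordinates non-Gaussian, and non-Gaussian interference may be easier to remove.

We account for this interference for every matrix. Our contributions are as follows.

- We determine the optimal error for power-law gradients at high compression, including its constant (Theorem 1). No linear sketch can locate more than $(1/\alpha-1/2+o(1))\,m/\ln(N/m)$ large coordinates (Theorem 2).
- We prove that a form of the entropy monotonicity theorem of Artstein et al. [7] survives weak dependence between the summands (Lemma 1).
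- We find exactly optimal sketches for exponential coordinates at the ratios $m/N=1/2,2/3,3/4,\dots$, and determine the optimum within a factor $9/8$ at every ratio. This shows that Gaussian matrices with time sharing are not optimal in general (Theorem 3).

## 2 Preliminaries

This section defines the sketching problem, introduces the two gradient models, and lists the standard results that we use.

### 2.1 Linear sketches

The gradient $g\in\mathbb R^N$ has independent coordinates with common law $P$. In a distributed system, $g$ stands for the aggregated gradient. A *sketch with $m$ buckets* is a matrix $A\in\mathbb R^{m\times N}$ with columns $a_i$. Its error and the optimal error are

$$\operatorname{Err}(A)=\inf_{\hat g}\mathbb E\|g-\hat g(Ag)\|^2,\qquad \operatorname{Err}^*(N,m)=\inf_A\operatorname{Err}(A).$$

The decoder $\hat g$ is any measurable map, and the buckets hold exact real numbers. Lower bounds on $\operatorname{Err}^*$ therefore also apply to quantized buckets and to random matrices independent of $g$. The sample distortion function is

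$$D(R)=\inf_N \operatorname{Err}^*(N,\lfloor RN\rfloor)/N.$$

### 2.2 Gradient distributions

Both stable laws [8] and Laplace laws [9] have been used to model stochastic gradients. Our first model is a general power law.

**Assumption 1.** The law $P$ has a positive continuous density $f$ with $f(x)\sim(\alpha/2)|x|^{-1-\alpha}$ as $|x|\to\infty$, for a fixed $\alpha\in(0,2)$.

Up to scaling, this covers the symmetric stable laws, the Student laws with fewer than two degrees of freedom, and the two-sided generalized Pareto laws with $\alpha<2$. Some continuity assumption is needed, since one generic real measurement determines any discrete vector. We write $P_\alpha$ for the symmetric $\alpha$-stable law scaled to satisfy Assumption 1 [10].

Our second model is the exponential law with mean one. It describes the magnitudes of a Laplace gradient, which are independent of the signs. Thus it is the problem that remains when a cluster-aware method uses the signs as labels.

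### 2.3 Information-theoretic tools

Entropy $H$, differential entropy $h$ and mutual information $I$ are measured in nats. Let $S\in\mathbb R^m$ and a side variable $Q$ satisfy $\mathbb E\|S-\mathbb E[S|Q]\|^2<\infty$. Let $\xi\sim\mathcal N(0,I_m)$ be independent of them, and put $S_\tau=S+\sqrt\tau\,\xi$. Let $\rho_\tau$ be the gradient of the log-density of $S_\tau$ given $Q$, and let $J(\tau)=\mathbb E\|\rho_\tau(S_\tau)\|^2$. The classical heat-flow identities are [11, 12]

$$\rho_\tau(S_\tau)=\frac{\mathbb E[S|S_\tau,Q]-S_\tau}{\tau},\quad \frac{d}{d\tau}h(S_\tau|Q)=\frac{J(\tau)}2,\quad J'(\tau)=-\mathbb E\|\nabla\rho_\tau(S_\tau)\|_F^2, \tag{1}$$

and $\tau J(\tau)\to m$ as $\tau\to\infty$. The I-MMSE formula [11] states that

$$\int_{\tau_0}^\infty\mathbb E\|S-\mathbb E[S|S_\tau,Q]\|^2\frac{d\tau}{\tau^2}=2I(S;S_{\tau_0}|Q). \tag{2}$$

If $(S,Q,W)$ is independent of $\xi$, subtracting two instances of (2) gives

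$$\int_{\tau_0}^\infty\mathbb E\|\mathbb E[S|S_\tau,Q,W]-\mathbb E[S|S_\tau,Q]\|^2\frac{d\tau}{\tau^2}=2I(W;S_{\tau_0}|Q). \tag{3}$$

We also use the Gaussian Poincaré inequality $\mathbb E\|F(\xi)-\mathbb EF(\xi)\|^2\le\mathbb E\|\nabla F(\xi)\|_F^2$.

Finally, linear images and conditional laws of log-concave distributions are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. If log-concave densities converge weakly to a density, then the limit is log-concave and the convergence holds almost everywhere and in $L^1$ [13].

## 3 Optimal sketches

Subsection 3.1 explains the origin of the constant $1/\alpha-1/2$. Subsection 3.2 describes the sketches that meet our bounds.

### 3.1 Why small coordinates use up buckets

This subsection gives intuition only. Write a stable gradient as a sum of $M$ independent and identically distributed parts. Removing one part rescales its law by $(1-1/M)^{1/\alpha}$. Hence, for large $M$, the sketch holds about $m/(\alpha M)$ nats about each part, and these amounts sum to about $m/\alpha$ for every matrix.

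Each large coordinate that the decoder locates accounts for about $\ln(N/m)$ of these nats. We show that at least $m/2$ nats remain after those locations are given. The number $k$ of located coordinates therefore satisfies

$$k\ln(N/m)+m/2\le m/\alpha$$

to first order. For independent parts, the term $m/2$ follows from entropy monotonicity [7, 14]. However, the set of located coordinates depends on the whole gradient, and conditioning on it destroys independence. Lemma 1 handles this dependence.

### 3.2 Description of the sketches

**Gaussian sketch.** The entries of $A$ are independent $\mathcal N(0,1/m)$ variables. The decoder returns a vector $z$ with at most $\lfloor k\rfloor$ nonzero entries that minimizes $\|Az-Ag\|$, where $k$ is given in (4).

**Difference sketch.** Split the coordinates into $N-m$ groups whose sizes differ by at most one. In a group of size $s$, store the $s-1$ differences from its first coordinate. This uses $m$ buckets in total. The decoder computes each coordinate's excess over its group minimum and adds $1/s$. Both procedures take $O(N)$ time.

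## 4 Theoretical analysis

We first state the optimal error for power-law gradients and the results behind its lower bound. We then treat exponential coordinates. The proofs are in Appendix A.

### 4.1 Compression error for power-law gradients

Put

$$R=\frac mN,\qquad L=\ln\frac Nm,\qquad k=\Big(\frac1\alpha-\frac12\Big)\frac mL,\qquad t=\Big(\frac Nk\Big)^{1/\alpha}. \tag{4}$$

Thus $t$ is the typical size of the $k$th largest coordinate. Limits are taken along any sequence with $R\to0$ and $k\to\infty$. Implied constants may depend on $P$ and on parameters declared fixed.

**Theorem 1** (Optimal error). Under Assumption 1,

$$\operatorname{Err}^*(N,m)=(1+o(1))\,\frac{\alpha}{2-\alpha}\,kt^2.$$

The Gaussian sketch attains this value with probability tending to one. Consequently,

$$D(R)\sim\frac{\alpha}{2-\alpha}\left(\frac{2\alpha}{2-\alpha}\cdot\frac{\ln(1/R)}{R}\right)^{2/\alpha-1}\qquad(R\to0).$$

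The value $\alpha kt^2/(2-\alpha)$ is also the asymptotic error of keeping the $k$ largest coordinates exactly and discarding the rest.

### 4.2 Number of recoverable coordinates

Write $U_{-j}=(U_i)_{i\ne j}$ and $U_{<j}=(U_i)_{i<j}$.

**Lemma 1** (Entropy monotonicity under weak dependence). Fix $M\ge2$ and $C>0$, and let $L\to\infty$. Let $U_1,\dots,U_M\in\mathbb R^m$ be random vectors with sum $S$, and let $Q$ be a discrete random variable. Suppose that, for every $j$,

$$I(U_j;U_{-j}|Q)\le \frac{Cm}L,\qquad \mathbb E\|U_j-\mathbb E[U_j|Q]\|^2\le mL^C,\qquad h(S|Q)\ge0.$$

Then

$$\sum_{j=1}^M I(U_j;S|Q)\ge(1-o(1))\frac m2,$$

where the $o(1)$ term depends only on $M$, $C$ and $L$.

**Lemma 2.** Fix $x_0,\delta,C>0$. Let $X$ have $n\le N$ independent coordinates whose common law agrees with $P_\alpha$ outside $[-x_0,x_0]$. Let $Y=BX+Z$, where $Z\sim\mathcal N(0,I_m)$ is independent of $X$ and the columns of $B$ have norm at most $C(RL)^{1/\alpha}$. Then every list $\Lambda=\Lambda(Y)$ of at most $Ck$ indices satisfies

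$$\mathbb E\,|\{i\in\Lambda:|X_i|>\delta t\}|\le(1+o(1))k,$$

uniformly in $n$, $B$ and $\Lambda$.

**Theorem 2** (Recoverable coordinates). Under Assumption 1, fix $\delta,C>0$. Uniformly over all $A\in\mathbb R^{m\times N}$ and all lists $\Lambda=\Lambda(Ag)$ of at most $Ck$ indices,

$$\mathbb E\,|\{i\in\Lambda:|g_i|>\delta t\}|\le(1+o(1))k.$$

The leading term depends on neither $\delta$ nor $C$. A sketch therefore cannot increase the count by favoring some coordinates or by recovering smaller ones part of the time.

*Outline of the proof.* A small random set of coordinates is Gaussian and acts as measurement noise. This reduces Theorem 2 to Lemma 2, which makes the calculation in Subsection 3.1 rigorous.

### 4.3 Compression error for exponential coordinates

**Definition 1.** A random sketch is *sign-symmetric* if the law of its row space is unchanged when any one column is negated.

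Examples are Gaussian and Rademacher matrices, CountSketch [15], and randomized Hadamard transforms. The property is preserved by column weighting. It is also preserved by time sharing, in which independent sketches of different ratios are applied to disjoint blocks of coordinates.

**Theorem 3** (Optimality of the difference sketch). Let $P$ be exponential with mean one, and let $m<N$.

(1) Every $A\in\mathbb R^{m\times N}$ satisfies $\operatorname{Err}(A)\ge(N-m)^2/N$.

(2) The difference sketch attains this bound if $N-m$ divides $N$, and is within a factor $9/8$ of it otherwise. In particular, $D(1-1/s)=1/s^2$ for every integer $s\ge1$.

(3) For each $R\in(0,1)$ there is $\varepsilon_R>0$ such that, for every $N$, every sign-symmetric sketch with at most $RN$ buckets satisfies

$$\mathbb E\operatorname{Err}(A)\ge N\big((1-R)^2+\varepsilon_R\big).$$

## 5 Evaluation

We use the formulas to answer two design questions. How many buckets does a sketch need to match Top-$k$? Are bucket averages the best way to sketch a cluster? No experiments are reported.

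### 5.1 The cost of linearity

Table 1 gives the leading terms from Theorem 1. These are limits, and the error terms in our proof decay slowly.

**Table 1** Optimal linear sketches for power-law gradients, with $L=\ln(1/R)$

| Tail index $\alpha$ | Buckets per recovered coordinate | $D(R)$ |
|---|---|---|
| $1/2$ | $2L/3$ | $\frac13\big(2L/(3R)\big)^3$ |
| $1$ | $2L$ | $2L/R$ |
| $3/2$ | $6L$ | $3(6L/R)^{1/3}$ |

In this model, the objection of Ge et al. to plain sketches holds for every linear sketch. To first order, the best one recovers the largest coordinates and nothing else.

### 5.2 Bucket averages and differences

Consider a Laplace gradient of unit scale whose signs are transmitted as cluster labels. Suppose each cluster is hashed and decoded by bucket averages, as in CASQ. A bucket with $s$ entries contributes error $s-1$, so $m$ nonempty buckets give error $1-R$ per coordinate.

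By Theorem 3, no sketch has error below $(1-R)^2$ per coordinate, even if its matrix depends on all the labels. At $R=1/2$, replacing sums by differences lowers the error from $1/2$ to the optimal $1/4$. At $R=0.005$, the sketch size used in [3], no sketch removes as much as $1\%$ of the error left by the labels alone.

## 6 Related work

**Gradient compression.** Sketches are used for training in [1–3]. Safaryan et al. [16] give worst-case lower bounds for linear compressors, which do not depend on a gradient distribution. Lower bounds for optimization with quantized gradients [17] and algorithms for adaptive quantization [18] concern nonlinear encoders with a bit budget.

**Optimal linear measurements.** Wu and Verdú [5] determine the measurement rates needed for lossless and noise-stable recovery. Guo and Davies [4] study the sample distortion function, use time sharing to improve Gaussian matrices, and give two lower bounds. One uses entropy and variance. The other reveals the variance of each coordinate, and for power laws it misses the logarithm in Theorem 1. Gribonval et al. [19] study which distributions are compressible. Reeves and Pfister [6] prove an exact formula for noisy Gaussian measurements, and Donoho et al. [20] find sharp constants for the LASSO with Gaussian matrices.

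**Sparse recovery.** Upper bounds of order $k\ln(N/k)$ are classical [21, 22]. Lower bounds of this order are known for worst-case vectors [23] and for specially constructed input distributions [24, 25]. Our lower bound holds for each distribution satisfying Assumption 1 and identifies the constant. Our upper bound adapts the union-bound analyses of least-squares support recovery in [26, 27].

**Entropy inequalities.** For independent summands, Lemma 1 follows from [7, 14]. Our proof uses the variance-decomposition approach of [14] and the estimation viewpoint of [28]. Szarek and Voiculescu [29] proved a restricted-sum inequality that can be viewed as a robust entropy power inequality for two summands. Our choice of auxiliary information follows the ideas of pinning [30] and entropy regularization [31]. The leverage-score estimate in Appendix A.3 is the sampling argument of Cohen et al. [32].

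## 7 Conclusion

This paper determines the best linear sketch for two nonuniform gradient models. For power laws at high compression, Gaussian matrices are optimal among all matrices, and each recovered coordinate costs $\frac{2\alpha}{2-\alpha}\ln(N/m)$ buckets. For exponential coordinates, differences within groups are exactly optimal at infinitely many ratios, and random signs are strictly worse there.

The results concern one compression step with independent coordinates, and the decoder in Theorem 1 uses exhaustive search. The exact value of $D(R)$ remains open for exponential coordinates at the intermediate ratios, and for Laplace coordinates whose signs are not transmitted.

## References

1. Ivkin N, Rothchild D, Ullah E, et al. Communication-efficient distributed SGD with sketching. In: Proceedings of NeurIPS, 2019
2. Rothchild D, Panda A, Ullah E, et al. FetchSGD: communication-efficient federated learning with sketching. In: Proceedings of ICML, 2020
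3. Ge K S, Zhang Y M, Fu Y Q, et al. Accelerate distributed deep learning with cluster-aware sketch quantization. Sci China Inf Sci, 2023, 66: 162102
4. Guo C, Davies M E. Sample distortion for compressed imaging. IEEE Trans Signal Process, 2013, 61
5. Wu Y, Verdú S. Optimal phase transitions in compressed sensing. IEEE Trans Inf Theory, 2012, 58
6. Reeves G, Pfister H D. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans Inf Theory, 2019, 65
7. Artstein S, Ball K, Barthe F, et al. Solution of Shannon's problem on the monotonicity of entropy. J Amer Math Soc, 2004, 17
8. Şimşekli U, Sagun L, Gürbüzbalaban M. A tail-index analysis of stochastic gradient noise in deep neural networks. In: Proceedings of ICML, 2019
9. Abdelmoniem A M, Elzanaty A, Alouini M S, et al. An efficient statistical-based gradient compression technique for distributed training systems. In: Proceedings of MLSys, 2021
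10. Nolan J P. Univariate Stable Distributions. Springer, 2020
11. Guo D, Shamai S, Verdú S. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans Inf Theory, 2005, 51
12. Villani C. A short proof of the "concavity of entropy power". IEEE Trans Inf Theory, 2000, 46
13. Cule M, Samworth R. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron J Stat, 2010, 4
14. Madiman M, Barron A. Generalized entropy power inequalities and monotonicity properties of information. IEEE Trans Inf Theory, 2007, 53
15. Charikar M, Chen K, Farach-Colton M. Finding frequent items in data streams. In: Proceedings of ICALP, 2002
16. Safaryan M, Hanzely F, Richtárik P. Smoothness matrices beat smoothness constants: better communication compression techniques for distributed optimization. 2021. ArXiv:2102.07245
17. Acharya J, Canonne C L, Mayekar P, et al. Information-constrained optimization: can adaptive processing of gradients help? 2021. ArXiv:2104.00979
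18. Ben Basat R, Ben-Itzhak Y, Mitzenmacher M, et al. Entropy-constrained adaptive stochastic quantization. 2026. ArXiv:2608.18147
19. Gribonval R, Cevher V, Davies M E. Compressible distributions for high-dimensional statistics. IEEE Trans Inf Theory, 2012, 58
20. Donoho D, Johnstone I, Maleki A, et al. Compressed sensing over $\ell_p$-balls: minimax mean square error. In: Proceedings of ISIT, 2011
21. Candès E J, Tao T. Near-optimal signal recovery from random projections: universal encoding strategies? IEEE Trans Inf Theory, 2006, 52
22. Donoho D L. Compressed sensing. IEEE Trans Inf Theory, 2006, 52
23. Foucart S, Pajor A, Rauhut H, et al. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. J Complexity, 2010, 26
24. Do Ba K, Indyk P, Price E, et al. Lower bounds for sparse recovery. In: Proceedings of SODA, 2010
25. Price E, Woodruff D P. $(1+\epsilon)$-approximate sparse recovery. In: Proceedings of FOCS, 2011
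26. Reeves G, Gastpar M. The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing. IEEE Trans Inf Theory, 2012, 58
27. Reeves G, Xu J, Zadik I. The all-or-nothing phenomenon in sparse linear regression. In: Proceedings of COLT, 2019
28. Tulino A M, Verdú S. Monotonic decrease of the non-Gaussianness of the sum of independent random variables: a simple proof. IEEE Trans Inf Theory, 2006, 52
29. Szarek S J, Voiculescu D. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. Commun Math Phys, 1996, 178
30. Montanari A. Estimating random variables from random sparse observations. Eur Trans Telecommun, 2008, 19
31. Tao T. Szemerédi's regularity lemma revisited. Contrib Discrete Math, 2006, 1
32. Cohen M B, Lee Y T, Musco C, et al. Uniform sampling for matrix approximation. In: Proceedings of ITCS, 2015

## Appendix A Proof of lemmas and theorems

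### Appendix A.1 Proof of Lemma 1

We use the notation of Subsection 2.3, with $\xi$ independent of $(U,Q)$ and $U=(U_1,\dots,U_M)$.

**Step 1: Choose a noise level.** Put $\tau_1=\exp(-\ln^2L)$. We have $h(S_{\tau_1}|Q)\ge h(S|Q)\ge0$. By (1) and the Gaussian maximum-entropy bound,

$$\int_{\tau_1}^1\tau J(\tau)\frac{d\tau}\tau\le2h(S_1|Q)\le m\ln\big(2\pi e(1+M^2L^C)\big)=O(m\ln L).$$

Hence some $\tau_0\in[\tau_1,1]$ satisfies $\tau_0J(\tau_0)=O(m/\ln L)=o(m)$.

For a random function $\varphi:[\tau_0,\infty)\to\mathbb R^m$, write $\|\varphi\|_*^2=\mathbb E\int_{\tau_0}^\infty\|\varphi(\tau)\|^2d\tau$. Put $S^{j}=S-U_j$ and define

$$\varphi(\tau)=\frac{\mathbb E[S|S_\tau,Q]-S}{\tau},\qquad \varphi_j(\tau)=\frac{\mathbb E[S^j|S^j+\sqrt\tau\xi,Q]-S^j}{\tau}.$$

Then $\varphi$ is a function of $(U,Q,\xi)$, and $\varphi_j$ is a function of $(U_{-j},Q,\xi)$. By (2),

$$\|\varphi_j\|_*^2\le m\ln(1+M^2L^C/\tau_0)=O(m\ln^2L).$$

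If $U_j$ is added to the conditioning in both definitions, the two functions coincide. Applying (3) to each, and then the triangle inequality, gives

$$\|\varphi-\varphi_j\|_*\le\sqrt{2I(U_j;S|Q)}+\sqrt{2Cm/L}.$$

It therefore suffices to prove that

$$w:=\sum_j\|\varphi-\varphi_j\|_*^2\ge(1-o(1))m. \tag{A1}$$

**Step 2: Bound a conditional variance from below.** Let $O$ be any auxiliary variable such that $(U,Q,O)$ is independent of $\xi$. Put

$$\iota(O)=I(O;U|Q),\qquad v=\|\varphi-\mathbb E[\varphi|Q,O,\xi]\|_*^2.$$

Write $\rho=\rho_\tau(S_\tau)$ and $\bar\rho=\mathbb E[\rho|Q,O,\xi]$. By (1), $\varphi(\tau)=\rho+\xi/\sqrt\tau$, so

$$v=\int_{\tau_0}^\infty\big(J(\tau)-\mathbb E\|\bar\rho\|^2\big)d\tau.$$

The vector $\bar\rho-\mathbb E[\rho|Q,O]$ is the conditional expectation of $\rho-\mathbb E[\rho|U,Q,O]$ given $(Q,O,\xi)$. Jensen's inequality, the Gaussian Poincaré inequality in $\xi$, and (1) thus give

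$$\mathbb E\|\bar\rho\|^2\le\mathbb E\|\mathbb E[\rho|Q,O]\|^2-\tau J'(\tau).$$

The score of $S_\tau$ conditional on $(Q,O)$ has mean zero given $(Q,O)$. It differs from $\rho$ by $(\mathbb E[S|S_\tau,Q,O]-\mathbb E[S|S_\tau,Q])/\tau$. By Jensen's inequality and (3), the integral of $\mathbb E\|\mathbb E[\rho|Q,O]\|^2$ is at most $2\iota(O)$. Therefore

$$v\ge\int_{\tau_0}^\infty(J+\tau J')\,d\tau-2\iota(O)=m-o(m)-2\iota(O). \tag{A2}$$

**Step 3: Choose $O$.** Define

$$\Phi(O)=\sum_j\|\varphi_j-\mathbb E[\varphi_j|Q,O,\xi,U_{<j}]\|_*^2,\qquad V(\lambda)=m+\inf_O\{\Phi(O)+\lambda\iota(O)\}.$$

The function $V$ is nondecreasing, and $m\le V\le O(m\ln^2L)$. Consider the ratios $V(\lambda)/V(\lambda/2)$ over the powers of two in $[2,\sqrt L]$. Their product is $O(\ln^2L)$. Hence one such $\lambda$ satisfies

$$V(\lambda)\le(1+\varepsilon)V(\lambda/2),\qquad 0<\varepsilon=O(\ln\ln L/\ln L).$$

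Choose $O$ within $\varepsilon m$ of the infimum at this $\lambda$, and write $\Phi=\Phi(O)$ and $\iota=\iota(O)$. Using the same $O$ at $\lambda/2$ gives $V(\lambda/2)\le V(\lambda)+\varepsilon m-\lambda\iota/2$. Thus $\lambda\iota\le4\varepsilon V(\lambda)\le4\varepsilon(m+\Phi+\lambda\iota)$, and so

$$\iota\le\lambda\iota=o(m+\Phi). \tag{A3}$$

**Step 4: Bound the conditional variance from above.** Define the martingale difference operators

$$\Delta_j=\mathbb E[\,\cdot\,|Q,O,\xi,U_{\le j}]-\mathbb E[\,\cdot\,|Q,O,\xi,U_{<j}].$$

Draw $U_j'$ from the conditional law of $U_j$ given $(U_{-j},Q,O)$, using fresh randomness, and put $O'=(O,U_j')$. Then

$$\iota(O')-\iota=I(U_j;U_{-j}|Q,O)\le I(U_j;U_{-j}|Q)+I(U_j;O|U_{-j},Q)\le Cm/L+\iota.$$

Passing from $O$ to $O'$ increases no term of $\Phi$. It decreases the $j$th term by exactly $\|\Delta_j\varphi_j\|_*^2$. Indeed, $\varphi_j$ is a function of $(U_{-j},Q,\xi)$, and replacing $U_j$ by $U_j'$ preserves the law of $(U,Q,O,\xi)$. The near-optimality of $O$, together with (A3) and $\lambda\le\sqrt L$, now yields

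$$\|\Delta_j\varphi_j\|_*^2\le\lambda(Cm/L+\iota)+\varepsilon m=o(m+\Phi).$$

We have $v=\sum_j\|\Delta_j\varphi\|_*^2$, and each $\Delta_j$ is an orthogonal projection. Writing $\varphi=(\varphi-\varphi_j)+\varphi_j$ gives

$$\sqrt v\le\sqrt w+o\big(\sqrt{m+\Phi}\big).$$

Also $\Phi\le2Mv+2w$. Hence $\sqrt v\le(1+o(1))\sqrt w+o(\sqrt m)$. On the other hand, (A2) and (A3) give $m\le(1+o(1))v+o(w)$. These two inequalities imply (A1). ∎

### Appendix A.2 Proof of Lemma 2

Fix an integer $M\ge2$.

**Step 1: Split the input.** Couple $X$, independently across coordinates, to a vector $X^\circ$ with coordinates of law $P_\alpha$. The coupling is chosen so that either $X_i=X_i^\circ$ or both lie in $[-x_0,x_0]$. By stability, we can write $X^\circ=\sum_{j=1}^MX^j$, where the $X^j$ are independent copies of $M^{-1/\alpha}X^\circ$.

Similarly, write $Z=Z_0+\sum_{j=1}^MZ_j$ with independent $Z_0\sim\mathcal N(0,I_m/2)$ and $Z_j\sim\mathcal N(0,I_m/(2M))$. Put

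$$\omega_j=(X^j,Z_j),\qquad \omega=(\omega_1,\dots,\omega_M),\qquad U_j=BX^j+Z_j,\qquad S=\sum_jU_j.$$

The entropy $h(S)$ is finite, because $S$ has a Gaussian component and a finite logarithmic moment. Let $\theta=(1-1/M)^{1/\alpha}$. Since $\theta^2\le1-1/M$, the vector $S-U_j$ has the law of $\theta S$ plus independent Gaussian noise. Hence

$$I(\omega_j;S)=h(S)-h(S-U_j)\le m\ln\frac1\theta\le\frac{m}{\alpha(M-1)}. \tag{A4}$$

**Step 2: Record the located coordinates.** Define

$$\Gamma_j=\{i:|X_i^j|>\delta t/M\},\qquad G_j=\Gamma_j\cap\Lambda.$$

Once $\delta t>x_0$, the set counted in the lemma is contained in $\bigcup_jG_j$. Each index belongs to $\Gamma_j$ independently with probability $O(k/N)$, which is eventually at most $R$. Thus $\Pr(G_j=T)\le R^{|T|}$ for every set $T$, and

$$H(G_j)\ge L\,\mathbb E|G_j|.$$

For each $j$, list $\Gamma_j$ in increasing order and record one bit per element to indicate membership in $\Lambda$. Let $\beta$ be the collection of these $M$ strings. Their expected total length is $O(k)$, so $H(\beta)=O(k)$.

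To control second moments, put $t'=tL^{1/\alpha}$ and let $W_i^j$ be the integer nearest to $X_i^j/t'$. It is nonzero with probability $O(t'^{-\alpha})$. Conditionally on being nonzero, its tail is $O(x^{-\alpha})$, so its conditional entropy is $O(1)$. Since $\ln t'=O(L)$ and $Nt'^{-\alpha}=k/L$,

$$H(W^j)=O(Nt'^{-\alpha}\ln t')=O(k).$$

Set $Q=(G_j,W^j)_{j\le M}$. Its $j$th component is a function of $(X^j,\beta)$. In particular,

$$I(\omega_j;Q)\ge H(G_j)-H(\beta)\ge L\,\mathbb E|G_j|-O(k). \tag{A5}$$

**Step 3: Show that $S$ nearly determines $Q$.** Each $G_j$ is a subset of $\Lambda(Y)$, so $H(Q|Y)=O(k)$. Moreover, $Y-S=B(X-X^\circ)+Z_0$, and the coordinates of $X-X^\circ$ are independent and bounded by $2x_0$. As $S$ is a function of $\omega$, the Gaussian channel bound gives

$$I(\omega,X;Y|S)\le I(\omega,X;Y-S)\le4x_0^2\|B\|_F^2=O\big(mR^{2/\alpha-1}L^{2/\alpha}\big)=o(m).$$

Since $k=O(m/L)$, it follows that

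$$H(Q|S)\le H(Q|Y)+I(\omega,X;Y|S)+H(Q|\omega)=o(m). \tag{A6}$$

**Step 4: Check the hypotheses of Lemma 1.** Given $\beta$, the variable $Q$ consists of a function of $\omega_j$ and a function of $\omega_{-j}$. Conditioning on such functions cannot increase the mutual information between $\omega_j$ and $\omega_{-j}$. These two variables are independent, so

$$I(U_j;U_{-j}|Q)\le H(\beta)+I(\omega_j;\omega_{-j}|Q,\beta)\le H(\beta)+I(\omega_j;\omega_{-j}|\beta)\le2H(\beta)=O(m/L).$$

The coordinates of $X^j-t'W^j$ are independent and centered, with variance $O(t'^{2-\alpha})$. Therefore

$$\mathbb E\|U_j-t'BW^j\|^2\le m+O\big(Nt'^{2-\alpha}(RL)^{2/\alpha}\big)=O(mL^{6/\alpha}).$$

This bounds the conditional variance, since $W^j$ is part of $Q$. Finally, for large $L$,

$$h(S|Q)\ge h(S|Q,X^1,\dots,X^M)\ge\frac m2\ln(\pi e)-H(\beta)\ge0.$$

Lemma 1 and data processing give $\sum_jI(\omega_j;S|Q)\ge m/2-o(m)$.

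**Step 5: Combine the bounds.** By the chain rule,

$$I(\omega_j;S)\ge I(\omega_j;Q)+I(\omega_j;S|Q)-H(Q|S).$$

Summing over $j$ and using (A4)–(A6), we obtain

$$\frac{Mm}{\alpha(M-1)}\ge L\sum_j\mathbb E|G_j|+\frac m2-o(m).$$

All error terms are uniform in $n$, $B$ and $\Lambda$. Since $M$ is arbitrary and $kL=(1/\alpha-1/2)m$, the lemma follows. ∎

### Appendix A.3 Proof of Theorem 2

**Step 1: Decompose $P$.** Fix $\eta\in(0,1)$. Let $P_0$ be the probability law that agrees with $P_\alpha$ outside $[-x_0,x_0]$ and is proportional to $P$ inside. For a sufficiently large fixed $x_0$, Assumption 1 gives $(1-\eta/2)P_0\le P$ as measures. Hence $P-(1-\eta)P_0\ge(\eta/2)P$.

Assumption 1 also gives $f(x)\ge c_0(1+|x|)^{-1-\alpha}$ for some $c_0>0$. For $\sigma\ge1$, the density of $\mathcal N(0,\sigma^2)$ is $O(\sigma^\alpha(1+|x|)^{-1-\alpha})$. Take

$$p=RL,\qquad \sigma=(c\eta/p)^{1/\alpha},$$

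with a small constant $c>0$. Then, for small $R$, there is a probability law $P_1$ such that

$$P=(1-\eta)P_0+p\,\mathcal N(0,\sigma^2)+(\eta-p)P_1.$$

Generate each coordinate by first choosing its mixture component. Let $T$ be the set of indices with the Gaussian component.

**Step 2: Discard columns of high leverage.** Define

$$\ell_i=a_i^{\mathsf T}\big(A_{T\cup\{i\}}A_{T\cup\{i\}}^{\mathsf T}\big)^+a_i.$$

This depends only on $T\setminus\{i\}$, and $\sum_{i\in T}\ell_i=\operatorname{rank}A_T\le m$. Consequently,

$$\sum_i\mathbb E\ell_i\le m/p=N/L.$$

Let $\mathcal J$ be the set of indices that have component $P_0$ and satisfy $\ell_i\le1/2$. For $i\notin T$, we have $\ell_i=1$ if $a_i$ is outside the column space of $A_T$. Otherwise $\ell_i=\kappa_i/(1+\kappa_i)$, where $\kappa_i=a_i^{\mathsf T}(A_TA_T^{\mathsf T})^+a_i$. Thus every column indexed by $\mathcal J$ lies in that space and has $\kappa_i\le1$.

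We count the indices outside $\mathcal J$ with $|g_i|>\delta t$. Those whose component is not $P_0$ have expected number $(\eta+o(1))\delta^{-\alpha}k$. Those with component $P_0$ and $\ell_i>1/2$ have expected number at most $(2N/L)\,P_0(|x|>\delta t)=o(k)$.

**Step 3: Apply Lemma 2.** Condition on all component choices and on the values $g_i$ with $i\notin\mathcal J\cup T$. The list is then a function of $A_{\mathcal J}g_{\mathcal J}+A_Tg_T$, which lies in the column space of $A_T$. Whiten the Gaussian term on that space, and append independent noise coordinates to reach dimension $m$.

The observation becomes $Bg_{\mathcal J}+Z$, where $Z\sim\mathcal N(0,I_m)$. The columns of $B$ have norm $\sqrt{\kappa_i}/\sigma\le1/\sigma=O((RL)^{1/\alpha})$. Lemma 2 applies to $\Lambda\cap\mathcal J$, uniformly over the conditioning. Therefore

$$\mathbb E\,|\{i\in\Lambda:|g_i|>\delta t\}|\le(1+\eta\delta^{-\alpha}+o(1))k.$$

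Since $\eta$ is arbitrary, the theorem follows. ∎

### Appendix A.4 Proof of Theorem 1

Put $\gamma=2/\alpha-1=2kL/m$. The claimed error is $\mathcal E=kt^2/\gamma$.

**Lower bound.** Fix $\delta\in(0,1)$ and a sufficiently large $C=C(\alpha,\delta)$. Given any sketch and decoder, let $\Lambda$ contain the indices of the $\lceil Ck\rceil$ largest $|\hat g_i|$. Put $G=\{i\in\Lambda:|g_i|>\delta t\}$.

With probability tending to one, at most $Ck/2$ coordinates satisfy $|g_i|>\delta^2t/2$. On this event there are two cases.

If $|\hat g_i|>\delta^2t$ for some $i\notin\Lambda$, then the same holds throughout $\Lambda$. At least $Ck/2$ coordinates then have error at least $\delta^2t/2$, so

$$\|g-\hat g\|^2\ge \frac{C\delta^4}8kt^2\ge\frac{2}{2-\alpha}kt^2.$$

Otherwise, every $i\notin G$ with $|g_i|>\delta t$ has error at least $(1-\delta)|g_i|$, so

$$\|g-\hat g\|^2+t^2|G|\ge(1-\delta)^2\sum_i\min(g_i^2,t^2)\mathbf 1\{|g_i|>\delta t\}.$$

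By Assumption 1 and Chebyshev's inequality, the last sum divided by $kt^2$ tends in probability to $(2-\alpha\delta^{2-\alpha})/(2-\alpha)$. Combining the cases and taking expectations gives

$$\mathbb E\|g-\hat g\|^2+t^2\mathbb E|G|\ge\left((1-\delta)^2\,\frac{2-\alpha\delta^{2-\alpha}}{2-\alpha}-o(1)\right)kt^2.$$

Theorem 2 gives $\mathbb E|G|\le(1+o(1))k$. Letting $\delta\to0$ proves $\operatorname{Err}^*\ge(1-o(1))\mathcal E$.

**Upper bound.** We treat $k$ as an integer, since rounding affects only lower-order terms. Let $E_j$ be the sum of the squares of all but the $j$ largest coordinates in absolute value.

The $i$th largest magnitude has the law of $q(\upsilon_i)$, jointly in $i$, where the $\upsilon_i$ are increasing uniform order statistics. The tail quantile satisfies $q(x)=O(x^{-1/\alpha})$ on $(0,1)$ and $q(x)\sim x^{-1/\alpha}$ as $x\to0$. The beta integral gives $\mathbb E\upsilon_i^{-4/\alpha}=O((N/i)^{4/\alpha})$ for $i\ge8/\alpha$. By Minkowski's inequality,

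$$(\mathbb EE_j^2)^{1/2}=O\big((j/k)^{-\gamma}\mathcal E\big)\qquad(j\ge8/\alpha). \tag{A7}$$

For fixed $u>0$, we have $N\upsilon_i/i\to1$ in probability, uniformly over $i\ge uk$. Summing, and using (A7) for the distant tail, gives

$$E_{\lfloor uk\rfloor}/\mathcal E\to u^{-\gamma}\quad\text{in probability}. \tag{A8}$$

By monotonicity, this is uniform on compact subsets of $(0,\infty)$.

Let $T$ index the $\lceil k\sqrt L\rceil$ largest coordinates. Then $|T|=o(m)$, and $\|g_{T^c}\|^2=o(\mathcal E)$ in probability. Condition on $g$ and fix $\varepsilon>0$. The Gaussian matrix has the following properties with probability tending to one.

(a) *We have $\|Ax\|^2=(1\pm\varepsilon)\|x\|^2$ for $x=g_{T^c}$ and for every $x=g_{T'}$ with $T'\subseteq T$.* This follows from chi-square concentration and a union bound over $e^{o(m)}$ vectors.

(b) *For every set $F$ of size $k$, with $d=|F\setminus T|$,*

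$$\operatorname{dist}(Ag_{T\setminus F},\operatorname{span}A_F)^2\ge e^{-\gamma d/k-\varepsilon}\|Ag_{T\setminus F}\|^2.$$

The vector and the subspace are independent, so the ratio of the squared distance to the squared norm has law $\operatorname{Beta}((m-k)/2,k/2)$. Its distribution function at $x$ is at most $x^{(m-k)/2}e^{o(m)}$, because $2\le k=o(m)$. One set therefore fails with probability at most $e^{-dL-\varepsilon m/2+o(m)}$. There are at most $2^{|T|}\binom Nd\le e^{dL+o(m)}$ sets for each $d\le k$, so a union bound applies.

(c) *There is a constant $c>0$ such that $\|Az\|\ge c\|z\|$ for all $2k$-sparse $z$.* There are $e^{O(m)}$ supports. By Gaussian concentration, all the corresponding submatrices have operator norm at most a constant $C_1$. For each support, a $(c/C_1)$-net of the unit sphere has $e^{o(m)}$ points. Each point satisfies $\Pr(\|Az\|\le2c)\le(2c\sqrt e)^m$. A union bound with small $c$ proves the claim.

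Let $\varepsilon$ tend to zero sufficiently slowly. The following estimates hold in probability. Let $F$ be the size-$k$ support chosen by the decoder, and let $\Pi$ be the projection onto $\operatorname{span}A_F$. Put $x=g_{T\setminus F}$ and $u=|F\cap T|/k$.

Comparison with the true Top-$k$ vector shows that the least-squares residual has squared norm at most $(1+o(1))\mathcal E$. Since $\|Ag_{T^c}\|^2=o(\mathcal E)$, properties (a) and (b) give

$$(1-o(1))e^{-\gamma(1-u)}\|x\|^2\le\|(I-\Pi)Ax\|^2\le(1+o(1))\mathcal E. \tag{A9}$$

Also $\|x\|^2\ge E_{uk}-o(\mathcal E)$. By (A8) and the monotonicity of $E_j$, (A9) keeps $u$ bounded away from zero, and then implies

$$\big(ue^{1-u}\big)^{-\gamma}\le1+o(1).$$

As $ue^{1-u}<1$ for $u<1$, we obtain $u\to1$. Hence $\|x\|^2=(1+o(1))\mathcal E$ and $\|\Pi Ax\|^2=o(\mathcal E)$. Now

$$A(\hat g-g_{T\cap F})=\Pi Ax+\Pi Ag_{T^c},$$

so (c) gives $\|\hat g-g_{T\cap F}\|^2=o(\mathcal E)$. Thus $\|g-\hat g\|^2/\mathcal E\to1$ in probability.

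To pass to expectations, let $r$ be $g$ with its $k$ largest entries removed. On the event (c), least-squares optimality gives

$$\|g-\hat g\|\le\|r\|+(2/c)\|Ar\|.$$

By (A7), the right side has fourth moment $O(\mathcal E^2)$. So $\mathbf 1_{(c)}\|g-\hat g\|^2/\mathcal E$ is uniformly integrable and tends to one in $L^1$. The event (c) depends only on $A$. Hence $\mathbb E[\|g-\hat g\|^2|A]/\mathcal E\to1$ in probability, as claimed.

Finally, repeating a sketch on disjoint blocks preserves its ratio and its error per coordinate. The infimum defining $D(R)$ may therefore be restricted to arbitrarily large $N$, and the formula for $D(R)$ follows. ∎

### Appendix A.5 Proof of Theorem 3

**Step 1: A scalar identity.** Let $X$ be exponential with mean one, and let $\zeta$ be independent with density $u$. Put $\psi(y)=\mathbb E[X|X+\zeta=y]$. We claim that

$$\mathbb E(X-\psi(X+\zeta))^2=\mathbb E\psi(\zeta)^2. \tag{A10}$$

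Let $p,q,r$ be the convolutions of $u$ with one, two and three exponential densities. They are absolutely continuous, with $p+p'=u$ and $q+q'=p$. The set $\{p>0\}$ is an interval $(y_0,\infty)$, possibly with $y_0=-\infty$, and it contains $\zeta$ almost surely.

On this interval, $\psi=q/p$ and $\mathbb E[X^2|X+\zeta=y]=2r/p$. Thus $\psi^2p\le2r$, which tends to zero at both endpoints. Direct differentiation gives

$$(\psi^2p)'=2\psi p-\psi^2p-\psi^2u.$$

Integration yields $\mathbb E\psi(\zeta)^2=2-\mathbb E\psi(X+\zeta)^2$. Since $\mathbb EX^2=2$, this proves (A10).

**Step 2: A dimension identity.** First suppose that $A$ has full row rank $m$ and that its row space contains no coordinate vector. Then $Ag$ has a density $p$, and each $Ag-g_ia_i$ has a density $p_i$. Characteristic functions show that

$$p_i=p+\langle a_i,\nabla p\rangle$$

in the sense of distributions. As the $a_i$ span $\mathbb R^m$, the gradient $\nabla p$ is an integrable function with a finite first moment.

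The density $p$ is positive almost everywhere on the cone generated by the columns, and all these densities vanish outside it. On that cone, let $\psi(y)=\mathbb E[g|Ag=y]$. Since $A\psi(y)=y$,

$$\sum_i(p_i-p)\psi_i=\langle y,\nabla p\rangle.$$

The right side has integral $-m$. Each $\psi_i$ is nonnegative and satisfies $\int p\psi_i=1$. Setting $\Psi_i=\psi_i(Ag-g_ia_i)$, we obtain $\sum_i\mathbb E\Psi_i=N-m$.

If $a_i\ne0$, the observation is equivalent to $(V_i,g_i+\zeta_i)$. Here $V_i$ is the component of $Ag$ orthogonal to $a_i$, and

$$\zeta_i=\langle a_i,Ag-g_ia_i\rangle/\|a_i\|^2.$$

The pair $(V_i,\zeta_i)$ is independent of $g_i$. Applying (A10) conditionally on $V_i$ shows that the error in coordinate $i$ is $\mathbb E\Psi_i^2$. The same holds if $a_i=0$, when $\Psi_i=1$.

For a general matrix, remove redundant rows. If the $i$th coordinate vector lies in the row space, then $g_i$ is known exactly. Set $\Psi_i=0$ and delete that coordinate, which lowers both the dimension and the rank by one. If no rows remain, every remaining $\Psi_i$ equals one. In all cases,

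$$\operatorname{Err}(A)=\sum_i\mathbb E\Psi_i^2,\qquad \sum_i\mathbb E\Psi_i=N-\operatorname{rank}A. \tag{A11}$$

The Cauchy–Schwarz inequality proves part (1).

**Step 3: The difference sketch.** By memorylessness, the minimum in a group of size $s$ is exponential with mean $1/s$ and is independent of the excesses. Each coordinate therefore has error $1/s^2$, and the group has error $1/s$.

With $n=N-m$ groups of equal size, the total is $n^2/N$. Otherwise the sizes $s_j$ lie in $\{s,s+1\}$, and

$$\sum_js_j+s(s+1)\sum_j\frac1{s_j}=(2s+1)n.$$

Since $\sum_js_j=N$, the arithmetic–geometric mean inequality gives

$$\sum_j\frac1{s_j}\le\frac{(2s+1)^2}{4s(s+1)}\cdot\frac{n^2}N\le\frac98\cdot\frac{n^2}N.$$

This proves part (2).

**Step 4: Opposite signs cannot both be optimal.** Fix $c=1-R\in(0,1)$. In the setting of Step 1, define $d(\zeta)=\mathbb E(\psi(\zeta)-c)^2$, where $\psi$ is the estimator for the noise $\zeta$. We claim that some $d_c>0$ satisfies

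$$d(\zeta)+d(-\zeta)\ge d_c\quad\text{for every }\zeta\text{ with a log-concave density}. \tag{A12}$$

Suppose that the left side tends to zero along a sequence $\zeta_n$. By translation invariance, we may center each $\zeta_n$. By (A10), the scalar estimation errors tend to $c^2$. They are at most $\operatorname{Var}\zeta_n$, so the variances are bounded away from zero.

The variances are also bounded above. Otherwise, along a subsequence, the unimodal densities $u_n$ satisfy

$$\|u_n(\cdot-x)-u_n\|_1\le2|x|\,\|u_n\|_\infty\to0.$$

The total variation distance between $(X,X+\zeta_n)$ and the independent pair $(X,\zeta_n)$ then tends to zero. Truncating $X$ shows that the estimation errors tend to $\operatorname{Var}X=1$, contradicting $c<1$.

A subsequence of the densities therefore converges almost everywhere and in $L^1$ to a log-concave density $u$, of a variable $\zeta$. The convolutions $p_n,q_n$ converge uniformly, so $\psi_n\to\psi$ wherever $p>0$. Fatou's lemma gives $d(\zeta)=0$, and likewise $d(-\zeta)=0$.

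Thus $q=cp$ in the interior of the support of $u$. There,

$$p=q+q'=cu,\qquad p'=u-p=(1/c-1)p>0.$$

So $u$ is strictly increasing on its support. The same argument for $-\zeta$ shows that it is strictly decreasing. This contradiction proves (A12).

**Step 5: Sign-symmetric sketches.** If $\operatorname{rank}A\le RN$, then (A11) gives

$$\operatorname{Err}(A)\ge c^2N+\sum_i\mathbb E(\Psi_i-c)^2.$$

Each term depends only on the row space. A known coordinate contributes $c^2$, and a zero column contributes $(1-c)^2$.

For any other coordinate, the conditional law of $\zeta_i$ given $V_i$ is log-concave. Negating column $i$ preserves $V_i$ and replaces $\zeta_i$ by $-\zeta_i$. By (A12), the average of the two contributions is at least $d_c/2$. Averaging over the sketch proves part (3), with

$$\varepsilon_R=\min\{c^2,(1-c)^2,d_c/2\}.\qquad∎$$
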